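# Optimal Robust Privacy Guarantees and Their Utility Cost on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher designs a privacy mechanism from $n$ samples, and the mechanism must be private for the unknown distribution with high probability. This paper determines the resulting loss of utility when the size $k$ of the public alphabet is comparable to $n$ or larger. The private alphabet and the positive leakage budget are fixed. Utility is the probability of correct guessing or mutual information, and leakage belongs to a Hölder class containing mutual information and guessing advantage. First, one procedure certifies, on every sample, as small a loss as any procedure whose failure probability is smaller by a specified factor $e^{-o(n)}$. The comparison averages over relabelings and has error $n^{-\Omega(1)}$, multiplied by $\log k$ for mutual information utility. Second, once $n\gg k/\log k$, this procedure asymptotically matches a designer who knows the distribution up to relabeling, for every distribution. For nontrivial budgets the threshold is sharp, up to a power of $\log\log k$ for mutual information utility. Third, for distributions with probabilities $O(1/k)$ and a limiting histogram, the asymptotic utility cost is computed exactly when $n$ is proportional to $k$, and when $n=k^{\alpha}$ with $\alpha\in(0,1)\setminus\{\frac12,\frac23,\frac34,\dots\}$. Where the cost diverges, its leading term is found.

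## I. Introduction

An information-theoretic privacy mechanism uses the joint distribution of a private variable $S$ and a public variable $X$ to release as much about $X$ as a leakage budget permits [3], [4]. Usually that distribution is known only through $n$ samples. Wang, Diaz, Calmon and Sankar [1] proposed enforcing the budget on an $\ell_1$-ball around the empirical distribution, and bounded the utility lost by doing so. The analysis was refined in [2], and the same principle has been applied to local differential privacy [5] and pointwise maximal leakage [6].

If $S$ and $X$ take $m$ and $k$ values, the balls in [1], [2] have radius at least of order $\sqrt{mk/n}$. The resulting bounds vanish only when $n\gg k$, and for $n\le mk/2$ the balls contain every distribution. This range matters because $k$ grows exponentially with the number of public attributes. Moreover, upper bounds for one procedure do not say how much of the loss is unavoidable. We address both issues, for fixed $m$, a fixed positive budget, and the measures of Section II-A.

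We first replace the ball by a set defined through the relabelings of the sample. Up to the error terms of Theorem 1, no valid procedure certifies a smaller loss on average over relabelings. We then show that the same procedure matches a designer who knows the distribution up to relabeling and need not protect any other distribution. This takes about $k/\log k$ samples (Theorem 2), and fewer do not suffice (Theorem 3).

Finally, Theorem 4 evaluates the cost for distributions whose probabilities are $O(1/k)$ and whose histograms converge. When $n$ is proportional to $k$, the cost is the value of a single-letter empirical Bayes problem. For $n=k^\alpha$ with $\frac12<\alpha<1$, away from the points $J/(J+1)$, it is the value of a moment problem. For mutual information utility and a budget too small to disclose $S$, the cost falls from order $\log k$ to a constant as $\alpha$ passes $\frac12$.

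Several of the tools come from other problems.

- Theorem 1 is analogous to the optimality of relative entropy balls on a fixed alphabet [7], and uses the profile counting idea of [8].
- Comparison with a relabeling oracle was developed for distribution estimation in [9], [10].
- Lemma 4 combines the identities of Good and Robbins [12], [13] with moment matching [11]. The estimator of [11] recovers a distribution up to an arbitrary permutation, whereas here the permutation must fix the sample.
- The lower bounds use moment-matched priors [14], [15] and threshold decoding [20]. The sample sizes $k^{1-1/J}$ are familiar from property estimation [15], [16], and the scaling in Theorem 4 is the rare-events regime of [17].
- The decoy lists below are related to subset selection [18] and to channel simulation from a list of candidates [19].

Our results are statistical; we make no claim of computational efficiency.

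Section II gives the model and two operations on mechanisms. Section III presents the main results. The remaining proofs are in the appendices.

## II. Problem Setup and Preliminaries

### A. Privacy-Utility Trade-Offs

Let $P$ be the law of $(S,X)$ on $[m]\times[k]$, with $m,k\ge2$, and let $P_x\in\mathbb R_+^m$ be its $x$-th column. We write $|\cdot|$ and $\|\cdot\|$ for the entrywise $\ell_1$-norms of vectors and matrices, and $W_1$ for the associated Wasserstein distance. Logarithms are natural.

A *mechanism* $F$ is a channel from $X$ to a finite-valued output $Y$. Its leakage is
$$\mathcal L(P,F)=\sum_yP_Y(y)\,\varphi(P_{S|Y=y},P_S).$$
We assume that $\varphi$ is Hölder continuous of order $\gamma\in(0,1]$, is convex in its first argument, and satisfies $\varphi(p,p)=0$. The choice $\varphi(q,p)=H(p)-H(q)$ gives $I(S;Y)$, and $\varphi(q,p)=\max q-\max p$ gives $P_c(S|Y)-P_c(S)$. The total variation and squared Hellinger informations are also covered; the $\chi^2$-information is not. By convexity, post-processing cannot increase $\mathcal L$, and
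$$0\le\mathcal L(P,F)\le L_{\max}(P_S),\qquad L_{\max}(p)\triangleq\sum_sp_s\varphi(e_s,p),$$
where $e_s$ is the $s$-th unit vector.

The utility $\mathcal U(P,F)$ is $P_c(X|Y)$ or $I(X;Y)$. The corresponding *loss* $\mathcal D(P,F)$ is the guessing loss $1-P_c(X|Y)$ or the logarithmic loss $H(X|Y)$. Put $h_j=1$ in the first case and $h_j=\log j$ in the second. The privacy-utility function is
$$\mathsf H(P;\epsilon)=\sup\{\mathcal U(P,F):\mathcal L(P,F)\le\epsilon\}.$$
Throughout, $m$, $\varphi$ and $\epsilon>0$ are fixed. The constants in Theorems 1–3 depend only on them.

A *mixture* of mechanisms always discloses which component was used, so its leakage and loss are averages. The constant mechanism has zero leakage.

Define $\Phi_p(v)=|v|\varphi(v/|v|,p)$. Define $\Psi(v)=|v|-\max_iv_i$ for guessing loss and $\Psi(v)=|v|H(v/|v|)$ for logarithmic loss. Both vanish at $v=0$. For a suitable constant $C$, let $\omega(u)=C(u+u^\gamma)$. Let $\omega_j(u)=u$ for guessing loss and $\omega_j(u)=Cu\log(2j+j/u)$ for logarithmic loss. These moduli are increasing and concave.

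**Lemma 1.** *If $A,B$ are nonnegative random vectors with $\mathbb E|A|=1$, then, in dimensions $m$ and $j$ respectively,*
$$|\mathbb E\Phi_p(A)-\mathbb E\Phi_q(B)|\le\omega(\mathbb E|A-B|+|p-q|),\qquad|\mathbb E\Psi(A)-\mathbb E\Psi(B)|\le\omega_j(\mathbb E|A-B|).$$
*In particular, $|\mathcal L(P,F)-\mathcal L(Q,F)|\le\omega(2\|P-Q\|)$. If each output of $F$ is compatible with at most $j$ inputs, then $|\mathcal D(P,F)-\mathcal D(Q,F)|\le\omega_j(\|P-Q\|)$.*

### B. Robust Procedures

The designer observes the count matrix $N$ of $n$ independent samples, with columns $N_x\in\mathbb Z_+^m$. A *procedure* maps $N$ and an independent finite-valued random seed to a mechanism.

**Definition 1.** A procedure that outputs a mechanism $F$ and a certificate $d\ge0$ is *$\beta$-valid* if, for every $Q$,
$$\Pr\nolimits_Q[\mathcal L(Q,F)>\epsilon\ \text{ or }\ \mathcal D(Q,F)>d]\le\beta.$$
A sequence of procedures indexed by $k$ is *robust* if $\sup_Q\Pr_Q[\mathcal L(Q,F)>\epsilon]\to0$, where $Q$ ranges over all distributions on $[m]\times[k]$.

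Adapting [1, Def. 2], a *uniform mechanism* for a set $\mathcal C$ has leakage at most $\epsilon$ for every $Q\in\mathcal C$ and, subject to this, minimizes $\sup_{Q\in\mathcal C}\mathcal D(Q,F)$ to within $1/n$. This supremum is its certificate, with $\sup\emptyset=0$.

### C. Symmetrization and Decoys

For a permutation $\pi$ of $[k]$, let $Q^\pi$ and $N^\pi$ be the matrices obtained by moving each column $x$ to position $\pi(x)$.

The *symmetrization* $F_N$ of a procedure $\mathcal A$ is the following mechanism. On input $x$, it draws a uniform $\pi$ and a seed, applies $\mathcal A(N^\pi)$ to $\pi(x)$, and discloses the result together with $\pi$ and the seed. Thus
$$\mathcal L(Q,F_N)=\mathbb E\,\mathcal L(Q^\pi,\mathcal A(N^\pi)),\qquad\mathcal D(Q,F_N)=\mathbb E\,\mathcal D(Q^\pi,\mathcal A(N^\pi)),\tag{1}$$
with expectations over $\pi$ and the seed. If $N^\sigma=N$, relabeling the inputs by $\sigma$ only permutes the outputs of $F_N$.

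Next, fix a mechanism $F$, a positive distribution $c$ on $[k]$, and an integer $g\geq 1$. The *decoy mechanism* $F^g$ draws $Y\sim F(\cdot|x)$, and then draws $g-1$ independent symbols from the law proportional to $c(\cdot)F(Y|\cdot)$. It inserts $x$ among them at a uniform position and discloses $Y$ and the list.

**Lemma 2.** *For every $P$, we have $\mathcal D(P,F^g)\le\min\{\mathcal D(P,F),h_g\}$. For every nonnegative matrix $P'$, with $\chi=\sum_x|P'_x|^2/c(x)$,*
$$\mathcal L(P,F^g)\le\mathcal L(P,F)+\omega\big(\sqrt{m\chi/g}+2\|P-P'\|\big).$$

## III. Main Results

### A. An Optimal Uniform Privacy Guarantee

Put $\rho_n=n^{-1/(2m+1)}$ and $s_n=n^{1-1/(2m+2)}$. The following set pools the likelihood of the sample over all relabelings that nearly preserve $Q$.

**Definition 2.** The *orbit set* $\mathcal O_\beta(N)$ consists of all $Q$ such that a fresh sample $N'$ of size $n$ from $Q$ satisfies
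$$\Pr\big[N'=N^\sigma\text{ for some }\sigma\text{ with }\|Q^\sigma-Q\|\le\rho_n\big]\ge\beta e^{-s_n}.\tag{2}$$
The *orbit procedure* outputs a uniform mechanism $F^*$ for $\mathcal O_\beta(N)$ and its certificate $d^*(N)$.

**Lemma 3.** *For $n\ge n_0(m)$ and all $k$, $Q$ and $\beta\in(0,1)$, we have $\Pr_Q[Q\notin\mathcal O_\beta(N)]\le\beta$.*

**Theorem 1.** *Let $n\ge n_0(m)$, and let $k\geq 2$ and $\beta\in(0,1)$ be arbitrary. The orbit procedure is $\beta$-valid. Given any $\beta e^{-2s_n}$-valid procedure, let $\bar d(N)$ be its certificate on $N^\pi$, averaged over a uniform $\pi$ and the seed. Then, for every sample $N$,*
$$d^*(N)\le\bar d(N)+C\,h_k\,n^{-\gamma/(2m+2)}.$$

Since $s_n=o(n)$, the two failure probabilities have the same large deviation exponent. For a competitor that ignores the names of the symbols, such as the $\ell_1$-ball procedure, the average over $\pi$ has no effect.

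**Proof of Theorem 1.** Validity follows from Lemma 3. Let $F_N$ be the symmetrization of the competitor. Let $f(Q,N)$ be the probability, over $\pi$ and the seed, that its output on $N^\pi$ violates either guarantee for $Q^\pi$. Then $f(Q^\sigma,N^\sigma)=f(Q,N)$ and $\mathbb E_Qf(Q,N')\le\beta e^{-2s_n}$.

Take $Q\in\mathcal O_\beta(N)$. By (2), some $\sigma$ with $\|Q^\sigma-Q\|\le\rho_n$ has $f(Q,N^\sigma)\le e^{-s_n}$. Hence $Q'=Q^{\sigma^{-1}}$ satisfies $\|Q'-Q\|\le\rho_n$ and $f(Q',N)\le e^{-s_n}$. Applying (1) to $Q'$, followed by Lemma 1, gives
$$\mathcal L(Q,F_N)\le\epsilon+u,\qquad\mathcal D(Q,F_N)\le\bar d(N)+e^{-s_n}h_k+\omega_k(\rho_n),$$
where $u=Ce^{-s_n}+\omega(2\rho_n)$.

Mix in the constant mechanism with weight $u/(\epsilon+u)$. The result is private on all of $\mathcal O_\beta(N)$, and its loss is larger by at most $uh_k/\epsilon$. The definition of $F^*$ gives the claim. ∎

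### B. When Robustness Is Free

A designer who knows $P$ up to relabeling must still learn from the sample which symbol is which. Our next theorem shows that, with enough samples, this is asymptotically the only source of loss. In this subsection $\beta=e^{-s_n}$ and
$$r=\sqrt{\frac{n+k}{n\log n}}.$$

The orbit set need not be small in $\ell_1$. It is, however, small modulo the permutations that fix the sample.

**Lemma 4.** *Let $n\ge n_0(m)$ and $r\le1$. For every $P$, the following hold with probability at least $1-2e^{-s_n}$:*

1. *$P\in\mathcal O_\beta(N)$;*
2. *for each $Q\in\mathcal O_\beta(N)$, some $\sigma$ satisfies $N^\sigma=N$ and $\|Q^\sigma-P\|\le Cr$;*
3. *$\sum_x\big(n|P_x|-|N_x|-8\log n\big)_+\le Cnr$.*

**Theorem 2.** *There are constants $C,r_0>0$ such that the following holds whenever $r\le r_0$. Let $P$ be arbitrary. Let $\mathcal A$ be any procedure, possibly designed for $P$, whose leakage exceeds $\epsilon$ with probability at most $\eta$ under each relabeling of $P$. Then*
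$$\mathbb E_P\,\mathcal U(P,F^*)\ge\frac1{k!}\sum_\pi\mathbb E_{P^\pi}\,\mathcal U(P^\pi,\mathcal A(N))-C\kappa_n(r^\gamma+\eta),$$
*where $\kappa_n=1$ for guessing utility and $\kappa_n=\log\log n$ for mutual information utility.*

**Remark 1.** As $k\to\infty$, the term $\kappa_nr^\gamma$ vanishes for guessing utility when $n\gg k/\log k$. For mutual information utility, $n\ge k(\log\log k)^{3/\gamma}/\log k$ suffices. No lower bound on the probabilities of the symbols is needed.

**Proof of Theorem 2.** Since $r\ge(\log n)^{-1/2}$, a small $r_0$ forces $n$ to be large. Let $F_N$ be the symmetrization of $\mathcal A$, and put $v=(\mathcal L(P,F_N)-\epsilon)_+$. By (1), $\mathbb Ev\le C\eta$, and $\mathbb E\mathcal D(P,F_N)$ is the average loss of $\mathcal A$ over the relabelings of $P$.

Work on the event of Lemma 4, and take
$$c(x)=\frac{1+|N_x|}{n+k},\qquad g=\lceil\log^2n\rceil.$$
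Obtain $P'$ by shrinking columns of $P$ just enough that $n|P'_x|\le|N_x|+8\log n$. Then $\|P-P'\|\le Cr$ and
$$\chi\le\max_x\frac{|P'_x|}{c(x)}\le\frac{8(n+k)\log n}{n}\le8gr^2.$$

Let $F'$ be the mixture, with weights $1-u$ and $u$, of $F_N^g$ and the decoy version of the constant mechanism. If $N^\sigma=N$, then $\sigma$ preserves $c$, so $F'$ has the same leakage and loss under $Q$ and $Q^\sigma$. Lemmas 1, 2 and 4 therefore give, for every $Q\in\mathcal O_\beta(N)$,
$$\mathcal L(Q,F')\le(1-u)(\epsilon+v)+C_1r^\gamma,\qquad\mathcal D(Q,F')\le\mathcal D(P,F_N)+uh_g+\omega_g(Cr).$$

Choose $r_0$ with $C_1r_0^\gamma\le\epsilon$, and set $u=\min\{1,(v+C_1r^\gamma)/\epsilon\}$. Then $F'$ is private on the orbit set. This set contains $P$, so
$$\mathcal D(P,F^*)\le d^*(N)\le\mathcal D(P,F_N)+C\kappa_n(v+r^\gamma).$$
The complementary event contributes at most $2e^{-s_n}h_k=O(r)$ to the expected loss, because $k\le n\log n$. Taking expectations completes the proof. ∎

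The order $k/\log k$ cannot be lowered, even when the informed designer loses nothing.

**Theorem 3.** *Assume $\epsilon<\max_pL_{\max}(p)$. There is $c_0>0$ with the following property. If $n\le c_0k/\log k$, then for every robust sequence of procedures and all large $k$, the expected loss is at least $c_0$ on some $P$ for which publishing $Y=X$ has leakage at most $\epsilon$.*

### C. The Exact Utility Cost

The *histogram* of $P$ is $G_P=\frac1k\sum_x\delta_{kP_x}$. Let $G$ be a compactly supported law on $\mathbb R_+^m$ with $\int|\theta|\,dG=1$. For distributions $P^{(k)}$ on $[m]\times[k]$, write $P^{(k)}\to G$ if their histograms have uniformly bounded supports and converge weakly to $G$.

**Definition 3.** For a sample size $n=n(k)$, the *utility cost of robust privacy* at $G$ is
$$\Delta(G)=\inf_{\text{robust }\mathcal A}\ \sup_{P^{(k)}\to G}\ \limsup_{k\to\infty}\Big[\mathsf H(P^{(k)};\epsilon)-\mathbb E\,\mathcal U(P^{(k)},\mathcal A(N))\Big].\tag{3}$$

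This is the limiting form of the utility degradation in [1], optimized over all procedures. Privacy is still required for every distribution, whether or not its histogram is near $G$.

A *model* $\Lambda$ is the law of a pair $(Z,\theta)$ with $\theta\in\mathbb R^m_+$ and $\mathbb E|\theta|=1$. Here $\theta$ represents a scaled column, and the *label* $Z$ is what the designer observes about it.

**Definition 4.** A *scheme* of order $g$ for $\Lambda$ is the law $\nu$ of a random list $((z_i,w_i))_i$. The weights are positive multiples of $1/g$ that sum to one, and $\mathbb E\sum_iw_i\delta_{z_i}$ must equal the law of $Z$. Given the list, draw the $\theta_i$ independently from $\Lambda(\cdot|z_i)$, and set
$$\mathcal L(\Lambda,\nu)=\mathbb E\,\Phi_{\mathbb E\theta}\Big(\sum_iw_i\theta_i\Big),\qquad\mathcal D(\Lambda,\nu)=\mathbb E\,\Psi\big((w_i|\theta_i|)_i\big).$$
Let $\mathsf D(\Lambda)=\inf\{\mathcal D(\Lambda,\nu):\mathcal L(\Lambda,\nu)\le\epsilon\}$, over schemes of all orders.

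We use three models with $\theta\sim G$. In $\Lambda_\infty$, the label is $\theta$ itself. In $\Lambda_t$, the label has conditionally independent Poisson coordinates with mean vector $t\theta$. The symbol $G$ alone denotes the model with a constant label.

For $J\ge2$, consider sequences of finitely supported laws on $\mathbb R^m_+$ whose moments of total degree at most $J$ converge to those of $G$. Let $\mathcal M_J(G)$ be the set of their weak limits, and define
$$\mathsf D_J(G)=\inf\big\{\mathcal D(G,\nu):\mathcal L(G',\nu)\le\epsilon\text{ for all }G'\in\mathcal M_J(G)\big\}.$$
All these values are finite.

**Theorem 4.** *Let $G$ be a compactly supported law on $\mathbb R^m_+$ whose mean $p$ satisfies $|p|=1$.*

*(a) If $n/k\to t\in(0,\infty)$, then*
$$\Delta(G)=\mathsf D(\Lambda_t)-\mathsf D(\Lambda_\infty).$$
*The orbit procedure with $\beta=e^{-s_n}$ attains this value for every $G$.*

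*(b) If $n=k^{\alpha+o(1)}$ and $\frac{J-1}J<\alpha<\frac J{J+1}$ for an integer $J\ge2$, then*
$$\Delta(G)=\mathsf D_J(G)-\mathsf D(\Lambda_\infty).$$

*(c) Let $n=k^{\alpha+o(1)}$ with $0<\alpha<\frac12$. Put $\zeta=(1-\epsilon/L_{\max}(p))_+$, with $\zeta=0$ if $L_{\max}(p)=0$. For guessing utility, $\Delta(G)=\zeta-\mathsf D(\Lambda_\infty)$. For mutual information utility, (3) with the bracket divided by $\log k$ equals $(1-2\alpha)\zeta$.*

**Remark 2.** The procedures used for (b) are tuned to $G$, although they are private for all distributions. Those used for (a) and (c) do not depend on $G$.

**Example 1.** Let $m=2$ and $\theta=(\frac{1+\xi}2,\frac{1-\xi}2)$, with $\xi$ uniform on $[-1,1]$. Measure leakage by guessing advantage and utility by $P_c(X|Y)$, and let $\epsilon\le\frac14$.

Convergence of $\mathbb E(|\theta|-1)^2$ to zero forces $|\theta|=1$ under every $G'\in\mathcal M_J(G)$. Convergence of $\mathbb E|\theta|^J$ to one then gives uniform integrability. Hence $\mathcal M_J(G)$ consists of the laws of $\xi$ on $[-1,1]$ that share the first $J$ moments of the uniform law. Let $b_J$ be the largest value of $\mathbb E|\xi|$ among them.

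A scheme has utility $\mathbb E\max_iw_i$ and, by Jensen's inequality, leakage
$$\tfrac12\,\mathbb E\Big|\sum_iw_i\xi_i\Big|\ge\tfrac12\,\mathbb E\big[\max_iw_i\big]\,\mathbb E|\xi|.$$
One large weight and many small ones approach equality, uniformly over these laws. The best robust utility in regime (b) is therefore $2\epsilon/b_J$.

Cauchy–Schwarz gives $b_2=b_3=1/\sqrt3$. Also $b_4=b_5=(1+\sqrt5)/6$. To see this, bound $\sqrt u$ on $[0,1]$ by its quadratic interpolant at the nodes $\frac15,\frac15,1$; equality holds when $\xi^2$ equals $\frac15$ and $1$ with probabilities $\frac56$ and $\frac16$. Using part (c) and monotonicity in $n$, we obtain:

| Exponent $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,\frac56)$ | $\alpha\uparrow1$ |
|---|---|---|---|---|
| Best robust utility | $2\epsilon$ | $2\sqrt3\,\epsilon$ | $3(\sqrt5-1)\epsilon$ | $\to4\epsilon$ |

There are infinitely many jumps. Indeed, $b_J\to\frac12$ by Weierstrass's theorem, while $b_J>\frac12$ because the uniform density can be perturbed by the component of $|\xi|$ orthogonal to the polynomials of degree at most $J$. In contrast, a designer who knows the distribution can pair $\xi$ with $-\xi$ and reach utility $\frac12$ at any positive budget.

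## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For nonzero $a,b$, the normalized vectors $a/|a|$ and $b/|b|$ are at distance at most $2|a-b|/|a|$. Hence
$$|\Phi_p(a)-\Phi_q(b)|\le C|a-b|+C|a|\big(2|a-b|/|a|+|p-q|\big)^\gamma.$$
The first term alone suffices if either vector vanishes. Apply Jensen's inequality under the probability measure $|A|\,d\Pr$.

For logarithmic loss, repeat this argument with two bounds. Entropy is at most $\log j$, and the entropies of laws at distance $u$ differ by at most $2u\log(2j+j/u)$. The latter follows from the standard bound $u\log(j/u)$ when $u\le\frac12$, and is trivial otherwise. For guessing loss, $\Psi$ is 1-Lipschitz.

The statements about mechanisms follow from $\mathcal L=\sum_y\Phi_{P_S}(P_{S,Y}(\cdot,y))$ and $\mathcal D=\sum_y\Psi(P_{X,Y}(\cdot,y))$, by homogeneity and contraction of the $\ell_1$-distance under channels. ∎

**Proof of Lemma 2.** The output includes $Y$ and leaves at most $g$ candidates for $X$, which proves the bound on the loss.

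Put $V(x)=P_x/c(x)$. For any mechanism with output $O$, the leakage under $P$ equals
$$\mathbb E\,\Phi_{P_S}\big(\mathbb E[V(X)\mid O]\big),\qquad\text{computed with }X\sim c.\tag{4}$$
When $X\sim c$, the entries $X_1,\dots,X_g$ of the list are i.i.d. given $Y$, and the position of $X$ is independent of the output. The conditional mean in (4) is thus $\frac1g\sum_iV(X_i)$.

Split $V$ according to $P=P'+(P-P')$. Use the variance for the first part and the triangle inequality for the second. This gives
$$\mathbb E\Big|\frac1g\sum_iV(X_i)-\mathbb E[V(X)\mid Y]\Big|\le\sqrt{m\chi/g}+2\|P-P'\|.$$
Lemma 1 completes the proof. ∎

## Appendix B: Proof of Lemma 3

Fix $Q$. Put all symbols with $|Q_x|\le\rho_n/(8n)$ in one bucket. Split the others by the dyadic scale of $|Q_x|$, and then by a grid, so that $|Q_x-Q_{x'}|\le\rho_n|Q_x|/2$ within each of these buckets. This takes $B=O(\rho_n^{-m}\log n)$ buckets in total, whatever the value of $k$.

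The *cell* of a sample records, for each bucket and each $z\ne0$, the number of symbols in that bucket with $N_x=z$. If $N$ and $N'$ have the same cell, then $N'=N^\sigma$ for a bucket-preserving $\sigma$ that moves only symbols seen in one of the two samples. There are at most $2n$ such symbols, so
$$\|Q^\sigma-Q\|\le\frac{\rho_n}2+2n\cdot\frac{2\rho_n}{8n}=\rho_n.$$

To count the cells, put $u=1/\rho_n$. The entries with $|z|\le u$ can be chosen in at most $(n+1)^{B(u+1)^m}$ ways. At most $n/u$ symbols have $|z|>u$, and they can be described in at most $(1+B(n+1)^m)^{n/u}$ ways. The logarithm of the number of cells is therefore $O(n^{2m/(2m+1)}\log^2n)$, which is below $s_n$ for large $n$.

If $Q\notin\mathcal O_\beta(N)$, the cell of $N$ has probability less than $\beta e^{-s_n}$. All such cells together have probability at most $\beta$. ∎

## Appendix C: Proof of Lemma 4

Set $b=1/(5m+5)$, $T=\lfloor\frac b{4m}\log n\rfloor$ and $R=8\log n$. Let $K_z$ be the number of symbols with $N_x=z$, and write $\lambda_x=nQ_x$. We use multi-index notation.

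Call $(Q,N)$ *typical* if
$$\sum_{x:\,|N_x|>T\text{ or }|\lambda_x|>R}|\lambda_x-N_x|\le9n\sqrt{m/T}\tag{5}$$
and, for all $|z|\le T$ and all nonzero $a\in\{0,\dots,T\}^m$,
$$\Big|\sum_{x:\,N_x=z,\ |\lambda_x|\le R}\lambda_x^a-\frac{(z+a)!}{z!}K_{z+a}\Big|\le R^{|a|}n^{1-b}.\tag{6}$$

**Step 1: under any $Q$, typicality fails with probability less than $e^{-2s_n}$.**

Let $f_x(z)=|\lambda_x-z|$ if $|\lambda_x|>T/4$, and $f_x(z)=(|z|-T/2)_+$ otherwise. The left side of (5) is at most $3\sum_xf_x(N_x)$. In the first case,
$$\mathbb Ef_x(N_x)\le\sqrt{m|\lambda_x|}\le2|\lambda_x|\sqrt{m/T}.$$
In the second, $f_x(z)\le(|z|-|\lambda_x|)^2/T$, so $\mathbb Ef_x(N_x)\le|\lambda_x|/T$. Thus $\sum_xf_x(N_x)$ has mean at most $2n\sqrt{m/T}$. Changing one observation changes it by at most 2. By McDiarmid's inequality, (5) fails with probability at most $e^{-nm/(2T)}$.

After division by $R^{|a|}$, the expression inside (6) is a sum over $x$ of functions of $N_x$ bounded by 1 in absolute value.

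If $|\lambda_x|\le R$, the summand would have mean zero were $N_x$ a vector of independent Poisson variables with mean $\lambda_x$. By Le Cam's inequality, the law of $N_x$ is within $n|Q_x|^2\le R|Q_x|$ of that law in total variation. If $|\lambda_x|>R$, the summand vanishes unless $|N_x|\le(m+1)T\le R/2$. This has probability at most $e^{-R/8}=1/n$, and there are at most $n$ such symbols.

The sum therefore has mean at most $2R+1$ in absolute value, and it has bounded differences 4. Hence (6) fails with probability at most $2\exp(-n^{1-2b}/32)$ for large $n$. Since $n^{1-2b}\gg s_n$, a union bound over the at most $(T+1)^{2m}$ pairs $(z,a)$ finishes the step.

**Step 2: polynomial approximation.**

Let $f$ be 1-Lipschitz on $[0,R]^m$ with $f(0)=0$. We construct a polynomial $q=\sum_aq_a\lambda^a$, of degree at most $T$ in each variable, such that
$$|f(\lambda)-q(\lambda)|\le C\Big(\sqrt{\frac{|\lambda|}{\log n}}+\frac1{\log n}\Big),\qquad\sum_a|q_a|R^{|a|}\le CRn^{b/2}.\tag{7}$$

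The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $T$ and has second moment $O(T^{-2})$. Substitute $\lambda_s=R\sin^2(\vartheta_s/2)$ in $f$ and convolve with this kernel in each $\vartheta_s$. The result is even in each variable, so it is a polynomial $q$ in $\lambda$. A shift of $\vartheta_s$ by $u$ changes $\lambda_s$ by at most $\sqrt{R\lambda_s}\,|u|+Ru^2/4$. This proves the first bound.

On the cube, $|q|\le mR$. The coefficients of $q$ in the product Chebyshev basis are therefore at most $2^mmR$ in absolute value. The absolute monomial coefficients of the degree-$j$ Chebyshev polynomial shifted to $[0,1]$ sum to at most $6^j$. Since $6^{mT}\le n^{b/2}$, the second bound follows.

**Step 3: if $(P,N)$ and $(Q,N)$ are typical, then $\|Q^\sigma-P\|\le Cr$ for some $\sigma$ fixing $N$.**

Let $\sigma$ fix every symbol with $|N_x|>T$. Among the other symbols, replace by zero each column of $nP$ or $nQ$ whose norm exceeds $R$. Call the resulting columns $u_x$ and $v_x$. By (5) and $T\le R/2$, the fixed symbols and the replacements together contribute $O(n/\sqrt T)=O(nr)$ to $n\|Q^\sigma-P\|$.

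In each class $\{x:N_x=z\}$ with $|z|\le T$, choose a minimum-cost matching between the $u_x$ and the $v_x$. By Birkhoff's theorem and Kantorovich duality, its cost is $\sum_x(f(u_x)-f(v_x))$, summed over the class, for some $f$ as in Step 2.

By (6), the sums of $u_x^a$ and of $v_x^a$ over the class differ by at most $2R^{|a|}n^{1-b}$. Apply (7), sum over the classes, and use that $\sum_x\sqrt{|u_x|}$ and $\sum_x\sqrt{|v_x|}$ are at most $\sqrt{kn}$. The total cost is
$$O\Big(\sqrt{\frac{kn}{\log n}}+\frac k{\log n}+(T+1)^mRn^{1-b/2}\Big)=O(nr).$$

**Conclusion.** By Lemma 3 and Step 1, with probability at least $1-2e^{-s_n}$, item 1 holds and $(P,N)$ is typical. Item 3 then follows from (5).

If $Q\in\mathcal O_\beta(N)$, the event in (2) has probability at least $e^{-2s_n}$. By Step 1, it contains a sample $N^\pi$ with $(Q,N^\pi)$ typical and $\|Q^\pi-Q\|\le\rho_n$. Thus $Q^{\pi^{-1}}$ is typical with $N$ and lies within $\rho_n=O(r)$ of $Q$. Step 3 gives item 2. ∎

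## Appendix D: Proof of Theorem 3

We first describe an experiment that is also used in Appendix E.

**The Poisson experiment.** Let $\Pi$ be a law on $\{\theta\in\mathbb R^m_+:|\theta|\le B\}$ with $\mathbb E|\theta|=1$, and put $t_k=(n+n^{2/3})/k$. Draw $\theta_1,\dots,\theta_k$ independently from $\Pi$, and set $P_x=\theta_x/\sum_{x'}|\theta_{x'}|$. If the denominator is zero, let $P$ be arbitrary. Draw independent Poisson count vectors $z_x$ with means $t_k\theta_x$.

Given $\theta$, these are the counts of a Poisson number of independent draws from $P$. Order the draws at random and run the procedure on the first $n$, obtaining $F$. Use the constant mechanism if there are fewer than $n$ draws.

The total count has mean $kt_k$ and variance at most $kt_k(1+t_kB)$. A shortage therefore has probability $o(1)$ if $n\to\infty$ and $t_kB=O(\log n)$, which holds in all our applications. The mechanism $F$ is independent of $\theta$ given $z$, and robustness implies
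$$\mathbb E\mathcal L(P,F)\le\epsilon+o(1).\tag{8}$$

If two such priors have the same moments through degree $J$, the total variation distance between the two laws of $(z,F)$ is at most
$$k\sum_{j>J}\frac{(2t_kB)^j}{j!}.\tag{9}$$
To see this, expand $e^{-t_k|\theta|}(t_k\theta)^z/z!$ into homogeneous polynomials in $\theta$. The absolute values of the degree-$j$ terms sum over $z$ to $(2t_k|\theta|)^j/j!$. The terms with $j\le J$ have equal means under the two priors, and the $k$ symbols are independent.

**Proof of Theorem 3.** Fix $p$ with $L_{\max}(p)>\epsilon$ and a small $\eta\in(0,\frac14)$. Put $c_0=\eta/1000$, $J=\lceil2\log k\rceil$ and $B_0=4J^2/\eta$. Since samples may be ignored, assume $n=\lfloor c_0k/\log k\rfloor$.

For a polynomial $q$ of degree at most $J$, Markov's inequality gives
$$\max_{[0,B_0]}|q'|\le\frac{2J^2}{B_0}\max_{[0,B_0]}|q|=\frac\eta2\max_{[0,B_0]}|q|.$$
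It follows that $\max_{[0,B_0]}|q|\le2\max_{[1,B_0]}|q|$, and hence $|q(1)-q(0)|\le\eta\max_{[1,B_0]}|q|$. By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $[1,B_0]$, of total variation norm at most $\eta$, satisfies $q(1)-q(0)=\int q\,d\mu$ for all such $q$.

Take a polynomial $f$ on $\mathbb R^m$ of degree at most $J$ and a probability vector $v$. The choice $q(u)=(f(uv)-f(0))/u$ gives
$$f(v)-f(0)-\nabla f(0)\cdot v=\int\frac{f(uv)-f(0)}u\,d\mu(u)\triangleq\int f\,d\tau_v.$$
Let $\tau=\tau_p-\sum_sp_s\tau_{e_s}$. Then $\int d|\tau|\le4\eta$ and $\int|\theta|\,d|\tau|\le2\eta$. The constant and linear terms cancel, so the positive measures
$$\delta_p+\tau^-\qquad\text{and}\qquad\sum_sp_s\delta_{e_s}+\tau^+$$
have equal moments through degree $J$.

Normalize their common mass and rescale $\theta$ so that $\mathbb E|\theta|=1$. We obtain priors $\Pi$ and $\Pi'$ on $\{|\theta|\le2B_0\}$, within $O(\eta)$ in $W_1$ of $\delta_p$ and $\sum_sp_s\delta_{e_s}$ respectively. Since $4t_kB_0\le J/e^2$, the bound (9) is at most $ke^{-J}=o(1)$.

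Suppose that, for infinitely many $k$, the expected loss is below $c_0$ whenever publishing $X$ is private. Let $\mathrm{err}(F)$ be the guessing loss of $F$ with uniform input. Under $\Pi$, Chebyshev's inequality shows that, with probability $1-o(1)$, $P$ is within $O(\eta)$ of the product of $p$ and the uniform law. For small $\eta$, publishing $X$ is then private. Guessing loss never exceeds logarithmic loss, so $\mathbb E\,\mathrm{err}(F)\le O(\eta)+o(1)$. By (9), the same holds under $\Pi'$.

Under $\Pi'$, with probability $1-o(1)$, we have $|P_S-p|=O(\eta)$, and $P$ is within $O(\eta)$ of a law in which $X$ is uniform and determines $S$. Then $S$ can be guessed from $Y$ with error at most $\mathrm{err}(F)+O(\eta)$. Post-processing, Lemma 1 and concavity of $\omega$ give
$$\mathbb E\mathcal L(P,F)\ge L_{\max}(p)-\omega(O(\eta))-o(1).$$
For small $\eta$, this contradicts (8). ∎

## Appendix E: Proof of Theorem 4

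Constants in this appendix may also depend on $G$, $t$, $\alpha$, and the bound on $k|P_x^{(k)}|$.

A list of $g$ independent labels with equal weights has leakage at most $\omega(\sqrt{m\mathbb E|\theta|^2/g})$. Second moments are bounded on $\mathcal M_J(G)$ by Fatou's lemma. Hence $\mathsf D$ and $\mathsf D_J$ are finite for every positive budget. They are convex in the budget, by mixing, and therefore continuous. In particular, nearly optimal schemes can be chosen to meet a budget strictly below $\epsilon$.

We need three auxiliary lemmas.

**Lemma 5.** *Suppose the labels of $\Lambda$ and $\Lambda'$ are coupled with*
$$\mathbb E\,W_1\big(\Lambda(\cdot|Z),\Lambda'(\cdot|Z')\big)\le u.$$
*Pass each label of an order-$g$ scheme for $\Lambda$ independently through the channel $Z\to Z'$. The result is a scheme for $\Lambda'$. The leakage changes by at most $\omega(2u)$ and the loss by at most $\omega_g(u)$.*

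*Proof.* Given all labels, couple each pair $\theta_i,\theta_i'$ optimally, independently over $i$. The marginal constraint gives $\mathbb E\sum_iw_i|\theta_i-\theta_i'|\le u$. Apply Lemma 1. ∎

If models with labels in $\mathbb Z_+^m$ and uniformly bounded $\theta$ converge weakly, a maximal coupling of the labels gives $u\to0$. Indeed, the label laws converge in total variation, and the conditional law converges at each label of positive limiting probability.

**Lemma 6.** *Give each symbol $x$ a label $z_x$, and let $\nu$ be a scheme whose label marginal is the empirical law of these labels. There is a mechanism $F_\nu$, depending only on $\nu$ and the labels, such that for every $Q$,*
$$\mathcal L(Q,F_\nu)=\mathcal L(\Lambda_Q,\nu),\qquad\mathcal D(Q,F_\nu)\le\mathcal D(\Lambda_Q,\nu),$$
*where $\Lambda_Q$ is the empirical law of $(z_x,kQ_x)$.*

*Proof.* Draw a list from $\nu$, and draw each $x_i$ independently and uniformly among the symbols labeled $z_i$. Let $Y$ consist of the list and these symbols, and set $X=x_i$ with probability $w_i$. Then $X$ is uniform. Take $F_\nu$ to be the conditional law of $Y$ given $X$.

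The leakage identity is (4). The same calculation applies to the loss, except that repeated symbols merge coordinates, which cannot increase $\Psi$. ∎

Conversely, given $F$, run $F^g$ with uniform $c$ and uniform input. Record the label and the relative multiplicity $w_i$ of each distinct symbol $x_i$ in the list. Call this the *induced list*. As in (4),
$$\mathcal L(P,F^g)=\mathbb E\Phi_{P_S}\Big(\sum_iw_ikP_{x_i}\Big),\qquad\mathcal D(P,F^g)=\mathbb E\Psi\big((w_ik|P_{x_i}|)_i\big).\tag{10}$$

**Lemma 7.** *Run a robust sequence of procedures in the Poisson experiment, with a fixed prior satisfying $\mathbb E|\theta|^2\le B_2$. Let $\Lambda$ be the law of $(z_x,\theta_x)$, and let $\nu$ be the unconditional law of the induced list. Then $\nu$ is a scheme for $\Lambda$ and, for fixed $g$,*
$$\mathcal L(\Lambda,\nu)\le\epsilon+\omega\big(\sqrt{mB_2/g}\big)+o(1),\qquad\mathcal D(\Lambda,\nu)\le\mathbb E\min\{\mathcal D(P,F),h_g\}+o(1).$$

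*Proof.* Each entry of the decoy list is uniform given $(z,\theta,F)$, which proves the marginal constraint. Given $z$, $F$ and the list, the vectors $\theta_x$ at distinct symbols are independent with laws $\Lambda(\cdot|z_x)$.

Thus $\mathcal L(\Lambda,\nu)$ and $\mathcal D(\Lambda,\nu)$ are the means of (10), with $kP_x$ and $P_S$ replaced by $\theta_x$ and $\mathbb E\theta$. These replacements have mean size $O(\sqrt{B_2/k})$. Apply Lemma 1, then Lemma 2 with $P'_x=\theta_x/k$, and finally Jensen's inequality and (8). ∎

With a fixed compactly supported prior $\Pi$, the histogram of $P$ converges to $\Pi$ in probability, and $\max_xk|P_x|$ is bounded with probability $1-o(1)$. The truncated loss in Lemma 7 is bounded. We can therefore select a deterministic sequence $P^{(k)}\to\Pi$ whose expected loss is at least $\mathbb E\min\{\mathcal D(P,F),h_g\}-o(1)$. We call this *selection*.

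### 1) Known Distribution

We claim that if $P^{(k)}\to G$, the least loss of a mechanism private for $P^{(k)}$ tends to $\mathsf D(\Lambda_\infty)$.

Label each $x$ by $kP_x^{(k)}$. Lemmas 5 and 6, with $u=W_1(G,G_{P^{(k)}})\to0$, give the upper bound. For the lower bound, take any private $F$. Its induced list is a scheme for the empirical model, with the values in (10). Apply Lemmas 2 and 5, and let $k\to\infty$ and then $g\to\infty$.

It remains to find the optimal limiting loss of robust procedures in each regime.

### 2) Part (a)

*Achievability.* Fix $\delta>0$ and a scheme for $\Lambda_t$ with leakage below $\epsilon$ and loss below $\mathsf D(\Lambda_t)+\delta$. Label $x$ by $N_x$. Transfer the scheme to the empirical label law by a maximal coupling, and apply Lemma 6. This defines a procedure $\mathcal A$.

Let $\hat\Lambda$ be the empirical law of $(N_x,kP_x^{(k)})$. For bounded continuous $f$, Poisson approximation gives $\mathbb E\int f\,d\hat\Lambda\to\int f\,d\Lambda_t$, and one observation changes $\int f\,d\hat\Lambda$ by $O(1/k)$. By McDiarmid's inequality, $\hat\Lambda$ lies in any fixed weak neighborhood of $\Lambda_t$ except with probability $e^{-\Omega(k)}$.

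Outside such an event, Lemmas 5 and 6 show that the mechanism is private and has loss below $\mathsf D(\Lambda_t)+2\delta$. The same holds under every relabeling. Theorem 2, with $\eta=e^{-\Omega(k)}$, transfers this bound to the orbit procedure. Let $\delta\to0$.

*Converse.* Apply Lemma 7 with prior $G$. Since $\Lambda_{t_k}\to\Lambda_t$ weakly, Lemma 5 turns the resulting scheme into one for $\Lambda_t$ at a cost of $o(1)$. Use selection, take $g$ arbitrarily large, and use continuity in the budget.

### 3) Part (b)

*Achievability.* For a multi-index $a$ of degree $j\in[J]$, fix a word in $[m]^j$ of composition $a$. Consider the fraction of ordered $j$-tuples of distinct observations that share one $X$-value and whose $S$-values spell this word. Let $\hat\mu_a$ be $k^{j-1}$ times this fraction. Its mean is $\mu_a(Q)=\int\theta^a\,dG_Q$. Put $M_j(Q)=\int|\theta|^j\,dG_Q=k^{j-1}\|Q_X\|_j^j$.

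A fraction $O(n^{-i})$ of the pairs of tuples overlap in $i\ge1$ observations. Both tuples of such a pair are counted with probability at most $\sum_xQ_X(x)^{2j-i}\le\|Q_X\|_j^{2j-i}$. Therefore
$$\operatorname{Var}\hat\mu_a\le CM_j(Q)^2\sum_{i=1}^j\big(n\|Q_X\|_j\big)^{-i}.\tag{11}$$
Since $\alpha>1-1/J$, we have $n\|Q_X\|_j\ge nk^{1/j-1}\ge k^b$ for some $b>0$ and all large $k$. By Chebyshev's inequality, the set
$$\mathcal C=\big\{Q:|\hat\mu_a-\mu_a(Q)|\le k^{-b/4}M_{|a|}(Q)\text{ for }1\le|a|\le J\big\}$$
misses the true distribution with probability $O(k^{-b/2})$, uniformly over all distributions.

Fix a nearly optimal scheme $\nu$ for $\mathsf D_J(G)$ that meets a budget below $\epsilon$. Output $F_\nu$, with constant labels, if it is private on all of $\mathcal C$. Otherwise output the constant mechanism. This procedure is robust.

We claim that for large $k$ it outputs $F_\nu$ whenever $P^{(k)}\in\mathcal C$. Otherwise, along a subsequence, $\mathcal C$ contains both $P^{(k)}$ and some $Q^{(k)}$ with $\mathcal L(G_{Q^{(k)}},\nu)>\epsilon$. The first membership shows that the $\hat\mu_a$ converge to the moments of $G$. The second gives
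$$M_j(Q^{(k)})\le O(1)+m^jk^{-b/4}M_j(Q^{(k)}).$$
Hence the $M_j(Q^{(k)})$ are bounded, and the $\mu_a(Q^{(k)})$ also converge to the moments of $G$. Since $J\geq2$, a further subsequence of $G_{Q^{(k)}}$ converges in $W_1$ to an element of $\mathcal M_J(G)$. By Lemma 5, this contradicts the choice of $\nu$.

The expected loss is thus at most $\mathcal D(G,\nu)+o(1)+O(k^{-b/2}h_k)$.

*Converse.* Fix $\delta>0$. Put $B_2=2\int|\theta|^2dG$, and choose $g$ with $\omega(\sqrt{mB_2/g})\le\delta$. Bounded second moments make $\mathcal M_J(G)$ totally bounded in $W_1$. Choose a finite net $G_1,\dots,G_I$ in it, fine enough that passing to the nearest net point changes the leakage of every scheme by at most $\delta$.

Let $U$ be the counting measure on $\{0,\dots,J\}^m$. No nonzero polynomial of degree at most $J$ vanishes on this grid. Hence signed measures on the grid realize every vector of moments through degree $J$, and small vectors are realized by small measures.

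For each $\eta>0$, the definition of $\mathcal M_J(G)$ now provides finitely supported laws $G_i'$ with $W_1(G_i',G_i)\le\eta$, and signed measures $\tau_i$ with $|\tau_i|\le\eta U$, such that
$$G+\eta U\qquad\text{and}\qquad G_i'+\eta U+\tau_i\quad(1\le i\le I)$$
all have the same moments through degree $J$. Normalize and rescale them to priors $\Pi_0,\Pi_1,\dots,\Pi_I$ with $\mathbb E|\theta|=1$. These are within $O(\eta)$ of $G,G_1,\dots,G_I$ in $W_1$, and have second moments at most $B_2$ for small $\eta$.

Keep $\eta$ fixed. Since $\alpha<J/(J+1)$, the bound (9) is $O(kt_k^{J+1})=o(1)$. Let $\nu_i$ be the law of the weights of the induced list under $\Pi_i$. Then $\nu_i$ and $\nu_0$ differ by $o(1)$ in total variation.

Since $t_k\to0$, a label is zero with probability $1-o(1)$, and the posterior given zero tends to the prior. By Lemma 5, forgetting the labels costs $o(1)$. Lemma 7 and boundedness of the leakage therefore give
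$$\mathcal L(\Pi_i,\nu_0)\le\epsilon+\delta+o(1)\qquad(1\le i\le I).$$

For small $\eta$ and large $k$, the single scheme $\nu_0$ thus meets the budget $\epsilon+4\delta$ on all of $\mathcal M_J(G)$. Its loss under $G$ exceeds the expected truncated loss under $\Pi_0$ by at most $\delta$.

Use selection under $\Pi_0$, and let $\eta\to0$ slowly enough with $k$. The supports of the priors $\Pi_0$ are uniformly bounded, so this yields a sequence $P^{(k)}\to G$. The limit inferior of its expected loss is at least the value of $\mathsf D_J(G)$ at budget $\epsilon+4\delta$, minus $\delta$. Let $\delta\to0$.

### 4) Part (c)

*Achievability.* Fix $\delta\in(0,\epsilon)$, and let $\hat p$ be the empirical law of $S$. If two observations have the same $X$-value, output the constant mechanism. Otherwise use the following mixture. With probability $\min\{1,(\epsilon-\delta)/L_{\max}(\hat p)\}$, disclose $X$. With the remaining probability, use the decoy version of the constant mechanism, with uniform $c$ and $g=\lceil k\log^2k/n^2\rceil$.

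If $\|Q_X\|_2^2>(\log k)/n^2$, the variance calculation in (11) shows that a repetition occurs with probability $1-o(1)$, uniformly in $Q$. Otherwise $\chi/g\le1/\log k$, and the decoy component has leakage $o(1)$ by Lemma 2. As $\hat p$ is uniformly consistent, the procedure is robust.

Under $P^{(k)}\to G$, a repetition has probability $O(n^2/k)$. The expected loss is therefore at most $(\zeta+O(\delta)+o(1))h_g$, and $\log g=(1-2\alpha+o(1))\log k$. Let $\delta\to0$.

*Converse.* Assume $\zeta>0$, since otherwise there is nothing to prove. Put $k'=\lceil n^2\log k\rceil$ and $\Gamma=k'\log k$. For a mechanism $F$, let $\bar F(y)=\frac1k\sum_xF(y|x)$. Call $(x,y)$ *revealing* if $F(y|x)>\Gamma\bar F(y)$.

Fix any sequence $P^{(k)}\to G$, and let $P^\circ$ be the product of $P_S^{(k)}$ and the uniform law on $[k]$. Consider three ways of generating $n+1$ observations:

1. Sample from $P^\circ$.
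2. Sample from a uniformly random relabeling of $P^{(k)}$.
3. Draw $k'$ independent pairs $(s_j,x_j)$ from $P^\circ$, and sample from their empirical law $Q$ by choosing uniform indices $j$.

The three laws differ by $o(1)$ in total variation. In the first two, repeated symbols have probability $O(n^2/k)$, and distinct symbols are uniformly distributed independently of the $S$-values. In the third, repeated indices have probability $O(n^2/k')$.

Train the procedure on the first $n$ observations, and apply the resulting $F$ to the last one, $(S,X)$. Let $a$ be the probability that $(X,Y)$ is revealing in the first experiment, where this event is independent of $S$.

In the third experiment, let $\hat S=s_j$ for the first index $j$ not used in training such that $(x_j,Y)$ is revealing. Let $\hat S$ be an erasure if there is no such index. For an index not used by any of the $n+1$ observations, $x_j$ is uniform and independent of $(F,Y)$. By Markov's inequality, such an index is revealing with probability at most $1/\Gamma$. The probability that any of them is revealing is at most $k'/\Gamma=o(1)$.

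The unconditional law of $(S,\hat S)$ is therefore within $o(1)$ of that of an erasure channel with input $p$ and erasure probability $1-a$. Given the pairs, the training indices and $F$, the variable $\hat S$ is a function of $Y$. Also $Q_S\to p$ in probability. Post-processing, Lemma 1 and convexity of $\Phi_p$ give
$$\epsilon+o(1)\ge\mathbb E\mathcal L(Q,F)\ge aL_{\max}(p)-o(1).$$
Thus $1-a\ge\zeta-o(1)$.

In the second experiment, let $a'$ be the probability of a revealing pair given the relabeling and $F$. Then $\mathbb Ea'=a+o(1)$. With $k|P^{(k)}_x|\le B$ for all $x$,
$$P_c(X|Y)\le a'+\frac{B\Gamma}k,\qquad I(X;Y)\le\mathbb E\log\frac{F(Y|X)}{\bar F(Y)}\le\log\Gamma+a'\log\frac k\Gamma.$$
We have $H(X)\ge\log(k/B)$ and $\Gamma=k^{2\alpha+o(1)}$. The average guessing loss is therefore at least $\zeta-o(1)$, and the average logarithmic loss is at least $((1-2\alpha)\zeta-o(1))\log k$. For each $k$, some relabeling has at least the average loss, and the relabeled sequence still converges to $G$. ∎
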